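# FLOOD WITHOUT FORESIGHT: THE QUADRATIC PRICE OF NOT KNOWING WHICH LEMMAS TO KEEP

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a lemma is worth keeping depends on theorems that have not yet been stated. We determine what it costs to choose lemmas from the past alone. Statements are elements of a monoid, a derivation step multiplies two earlier statements, and the valuable statements form a hidden library of size $s$. A generator with unlimited computation sees valuable statements one at a time and must derive them. For words, known compression methods need only $O(s\log s)$ outputs. We prove that when the axioms commute, every generator, randomized or not, needs $s^{2-o(1)}$ outputs in the worst case. This is essentially the cost of deriving each statement from scratch, and all but an $s^{-1+o(1)}$ fraction of the output is trivia. A delay of $\Delta<s$ rounds changes the optimum to $s^{2-o(1)}/(\Delta+1)$. A generator that stays polynomially below this amount derives only a vanishing fraction of the record on time. These bounds survive $s^{1-\varepsilon}$ answers from an all-knowing judge, whereas $O(s\log s)$ answers remove all trivia.

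> *"If we wish to foresee the future of mathematics, our proper course is to study the history and present condition of the science."*
> — Henri Poincaré, *Science and Method* (1914)

| Statements | What the generator has | Outputs needed |
|---|---|---|
| words | the past | $O(s\log s)$ (after Rytter, 2003) |
| sums | the past | $s^{2-o(1)}$ |
| sums | the past, delay $\Delta$, and $s^{1-\varepsilon}$ answers | $s^{2-o(1)}/(\Delta+1)$ |
| sums | $O(s\log s)$ answers | at most $s$ |

Table 1: **The results.** Each row gives the worst-case cost of deriving a record that has a library of size $s$ in hindsight.

## 1 Introduction

A prover that works through a long list of theorems ought to become more economical as it goes. It should notice recurring arguments, keep them as lemmas, and approach the library that an expert would write afterwards. Aksenov et al. (2026) argue that such hierarchical compression distinguishes human mathematics from formal mathematics at large. They model it with monoids, find that Mathlib resembles the commutative model, and propose compression as a guide for automated agents.

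*Flood and Harvest* (Anonymous, 2026; see also Li et al., 2026) asks whether valuable mathematics can be generated without trivia, meaning valid output that is not worth keeping. It shows that an incomplete record makes some trivia unavoidable. That necessity is mild in two respects. The trivia may come at an arbitrarily slow rate, and they are charged to a different world from the one in which the discoveries are made. Its outputs also need no derivations, so none serves as a lemma for another. Its Appendix G.5 notes that its examples yield no law separating commutative from noncommutative mathematics.

We require every output to be derived. Trivia then become necessary in the true world, they make up almost the entire output, and the commutative and free monoids separate sharply.

**Value is measured in hindsight.** The valuable statements form a library of size $s$, and the record lists some or all of them. A generator that makes $N$ outputs has produced at least $N-s$ trivia. This count holds whichever library of size $s$ is declared valuable, so no disagreement about taste can remove it.

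**Commutativity makes reuse fail.** When statements are words, a generator can stay within a logarithmic factor of the best library (Proposition 3.1). When they are sums, it can lose a factor $s^{1-o(1)}$ (Theorem 4.1). Forgetting everything after each theorem loses only a factor $s$. In the worst case, therefore, no policy for keeping lemmas gains more than $s^{o(1)}$ over keeping none. The obstacle is not computational: the generator may recompute a shortest library for the entire past in every round.

**Foresight and trivia trade inversely.** A generator may postpone a derivation until it has seen $\Delta$ further statements. This divides the optimal output by $\Delta+1$, up to a factor $s^{o(1)}$ (Corollary 4.2). It may also question a judge who knows the hidden library. Until the answers are nearly as long as that library, they leave the exponent unchanged.

**Why the past misleads.** In our hard record, each axiom can enter the library by one of several routes. The routes produce exactly the same recorded statements until, at a random time, the record begins to depend on the choice. The hidden library made every choice correctly. The generator must guess, and a wrong guess spoils the lemmas containing that axiom. A lemma involving $a$ of the $n$ axioms thus lasts about $n/a$ rounds. We arrange that it helps substantially with at most an $a/n$ fraction of possible statements. Whatever its size, it helps only $n^{o(1)}$ times in expectation.

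**What is new.** The contribution is Theorem 4.1 and its corollaries. The main device is a record that conceals its library exactly, although no derivation may subtract. Proposition 3.1 is an adaptation of known grammar compression. The fixed table of Section 5.1 is a tool built from familiar unique-midpoint constructions, and we claim no priority for it. Section 6 attributes the ingredients.

## 2 Libraries, records, and foresight

**Libraries.** Statements are the non-identity elements of a monoid, whose generating elements we call *axioms*. We use two monoids. *Words* are strings of axioms, multiplied by concatenation. *Sums* are finitely supported vectors of nonnegative integers indexed by the axioms, multiplied by addition. The *length* of a statement counts its axioms with multiplicity. The *support* $\operatorname{supp} z$ of a sum is the set of axioms occurring in it.

A *library* is a list of distinct statements. Each is the product of two *premises*, which are axioms or earlier entries. Its size is its number of entries. Axioms count as contained in every library, and repeated entries are dropped when libraries are joined. A library of words is a straight-line grammar, and a library of sums is a vector addition chain.

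**Records.** An *$s$-record* is a sequence $w_1,\dots,w_k$ of $k\le s$ statements, each of length at most $s^2$, contained in a library $H$ of size at most $s$. Repetitions are allowed. The entries of $H$ are *valuable*. Both $H$ and the record are fixed before the generator runs.

**Generators.** In round $t$ the generator sees $w_t$, or nothing if $t>k$. It then appends finitely many *outputs* to its own library, whose state after round $t$ is $O_t$. Outputs outside $H$ are *trivia*. The statement $w_t$ is *harvested with delay $\Delta$* if $O_{t+\Delta}$ contains it.

The generator knows the monoid, may randomize, and has unlimited computation. We may also allow it $B$ adaptive yes-or-no *questions* about $H$ and the whole record. Asking whether a statement is valuable is one such question.

**Proposition 2.1 (Two baselines).**

(a) Without questions, every $s$-record can be harvested in full with delay $\Delta$ using at most $s\lceil s/(\Delta+1)\rceil$ outputs.

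(b) Over a known set of at most $s$ axioms, $O(s\log s)$ questions suffice to harvest every $s$-record with no delay and no trivia.

*Proof.* (a) Divide the rounds into batches of $\Delta+1$. At the end of each batch, append a shortest library containing its statements. This library has size at most $s$. (b) Ask for the size of $H$ and the two premises of each entry, and output $H$ in round one. □

The first baseline reuses nothing between batches. The next two sections ask whether it can be improved.

## 3 Words need no foresight

Call a derivation *balanced* if, at every step, the derivation trees of the two premises differ in height by at most one. We use the join and split operations for AVL grammars (Rytter, 2003). Given balanced derivations of words $u$ and $v$ of length at most $L$, where $L\ge2$, adding $O(\log L)$ steps yields a balanced derivation of $uv$. The same bound holds for any chosen nonempty factor of $u$.

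**Proposition 3.1 (After Rytter, 2003).** A deterministic generator harvests every $s$-record of words with no delay, no questions, and $O(s\log s)$ outputs.

*Proof.* Call a factorization of $w_t$ *admissible* if each piece is an axiom, a factor of an earlier recorded word, or a factor of the part of $w_t$ strictly to its left.

Traverse the derivation trees of $w_1,\dots,w_k$ in $H$ depth first and from left to right, expanding each entry only on its first visit. The resulting forest has at most $s$ internal nodes and hence at most $s+k$ leaves. Each leaf is an axiom or an entry whose expansion is already complete. So the record has admissible factorizations with at most $2s$ pieces in total.

The generator chooses an admissible factorization of $w_t$ with the fewest pieces, which requires only the past. It builds balanced derivations of the successive prefixes, using at most one split and one join per piece. Each costs $O(\log s)$ outputs. □

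The first use of a lemma leaves a visible copy of it inside a recorded word, and that copy can be cut out later. A sum gives no such access to its summands.

## 4 The exchange rate

### 4.1 The bound on the harvest

**Theorem 4.1 (No harvest without a flood).** There is an absolute constant $c$ with the following property. Let $s$ be sufficiently large, and put
$$Q=\exp\big(c(\log s)^{2/3}\big)=s^{o(1)}.$$
There is a random $s$-record of sums over at most $s$ axioms, with a fixed number $k\ge s/Q$ of statements, such that the following holds for all integers $N\ge1$ and $\Delta,B\ge0$. Every generator that makes at most $N$ outputs and asks at most $B$ questions harvests at most
$$Q\left(\sqrt N+\frac{(\Delta+1)N}{s}+B\right)\tag{1}$$
of the $k$ statements with delay $\Delta$, with probability at least $1-2e^{-\sqrt N}$.

The distribution does not depend on $N$, $\Delta$ or $B$, and the generator may know it. Section 5 proves the theorem.

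**Corollary 4.2 (The price of foresight).** Let $0\le\Delta<s$ and $B\le s/(8Q^2)$. Let $N^*$ be the least output budget with which a generator asking at most $B$ questions can, on every $s$-record of sums, harvest at least half the record with delay $\Delta$ and probability at least $1/2$. For large $s$,
$$\frac{s^2}{64Q^4(\Delta+1)}\ \le\ N^*\ \le\ \frac{2s^2}{\Delta+1}.$$

*Proof.* The upper bound is Proposition 2.1(a). For the lower bound, take $N=\lfloor s^2/(64Q^4(\Delta+1))\rfloor$. After multiplication by $Q$, each of the three terms in (1) is at most $s/(8Q)$. Their total is below $k/2$, and $2e^{-\sqrt N}<1/2$. □

Accepting a smaller constant share of the record does not help. Fix $0<\varepsilon<1$. With at most $s^{2-\varepsilon}/(\Delta+1)$ outputs and $s^{1-\varepsilon}$ questions, (1) limits the harvested fraction to $s^{-\varepsilon/2+o(1)}$ with high probability.

### 4.2 Trivia in the limit

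The obstruction persists on a single infinite record, even one that omits nothing.

**Corollary 4.3 (Almost everything is trivia).** There are a random infinite library $H$ of sums and a random record enumerating all of $H$ with two properties.

(a) The first $T$ statements have length $O(T^2)$ and lie in a sublibrary of $H$ of size $O(T)$.

(b) Fix any generator that asks no questions and harvests every statement with no delay. Almost surely, for all large $T$, it has output at least $T^2\exp(-O((\log T)^{2/3}))$ trivia by round $T$.

*Proof.* For each sufficiently large $j$, take an independent instance of Theorem 4.1 with $s_j=2^j$, on fresh axioms. Let $H_j$ be its library and $Q_j$ its value of $Q$. Stage $j$ lists the record of this instance and then all of $H_j$, padded with repetitions to $2s_j$ rounds. Put $H=\bigcup_jH_j$. A round $T$ in stage $j+1$ satisfies $2s_j<T\le8s_j$, which gives (a).

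The outputs supported on the axioms of stage $j$ form a library, because the support of a premise lies inside that of its conclusion. Condition on the earlier stages. Treat any such outputs made before stage $j$ as made in its first round, and stop the generator after $N_j=\lfloor s_j^2/(64Q_j^4)\rfloor$ of them.

As in Corollary 4.2, the stopped generator harvests the whole instance with probability at most $2e^{-\sqrt{N_j}}$. These probabilities are summable. By Borel–Cantelli, for all large $j$ the original generator has more than $N_j$ such outputs by the end of stage $j$. At most $s_j$ of them lie in $H$, which gives (b). □

A generator that knew $H$ would produce no trivia on this record. For any record of words satisfying (a), the generator of Proposition 3.1 makes only $O(T\log T)$ outputs by round $T$.

**Scope.** The lower-bound proof uses one property of derivation: the support of a conclusion is the union of the supports of its premises. Theorem 4.1 therefore also holds for conjunctions of axioms under $\wedge$-introduction, after replacing every sum by its support. It likewise holds when two premises may be combined with arbitrary positive real multipliers, as in adding linear inequalities.

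The number of axioms must grow with $s$, since a sum of length $L$ over $n$ axioms can be derived from scratch in $O(n\log L)$ steps. We prove nothing about calculi with cancellation, or about Lean.

## 5 A record that hides its library

Let $d$ be a large integer, and put
$$q=2^{d^2}+1,\qquad X=\mathbb Z_q^d,\qquad n=|X|.$$
The axioms are the points of $X$. Call a positive quantity *small* if it is at most $2^{O(d^2)}$. Since $2^{d^3}\le n\le2^{d^3+1}$, small quantities are at most $\exp(O((\log n)^{2/3}))$.

### 5.1 The table

By Behrend (1946), there is a set $S\subseteq\{1,\dots,(q-1)/2\}$ of size $q\,2^{-O(d)}$ with no nontrivial three-term progression. It has none modulo $q$ either.

Call $(a,b)\in\mathbb Z_q^2$ *special* if $b-a=2\sigma$ for some $\sigma\in S$. We declare each special pair *live* or *dead*, and we choose a set $G\subseteq X$. The *midpoint* of $x$ and $y$ is $(x+y)/2$, which is defined because $q$ is odd.

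**Lemma 5.1 (Generic choices).** Put $\kappa=d^2+5$ and $\tau=2\lceil\log_2n\rceil+1$. The choices can be made so that:

(i) a rectangle $A\times A'\subseteq\mathbb Z_q^2$ with no dead pair has at most $\kappa(|A|+|A'|)$ live pairs;

(ii) every $b$ belongs to at least $|S|/3$ live pairs $(a,b)$;

(iii) no two $\tau$-element subsets of $X$ have $\tau^2$ distinct midpoints between them, all in $G$;

(iv) every box $L_1\times\dots\times L_d\subseteq X$ with all $|L_i|\ge|S|/9$ has at least a third of its points in $G$.

Fair coins work, as Appendix A verifies. Fix such choices.

Write $a\to v$ if $(a,2v-a)$ is a live pair, and write $v\Rightarrow b$ if $b-v\in S$. The *table* is
$$M(y,x)=\big|\{v\in G:\ x_i\to v_i\Rightarrow y_i\text{ for all }i\}\big|\in\{0,\dots,n\}.$$
Suppose $(a,b)$ is special and $a\to v\Rightarrow b$. Then $v-a$ and $b-v$ lie in $S$ and sum to twice an element of $S$. So $v$ is the midpoint and $(a,b)$ is live. This has two consequences:

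- If some $(x_i,y_i)$ is dead, then $M(y,x)=0$.
- If every $(x_i,y_i)$ is live, then $M(y,x)$ is $1$ when the midpoint lies in $G$, and $0$ otherwise.

Call $(x,y)$ *critical* if all its coordinate pairs are live and its midpoint lies in $G$. Let $E_y$ be the set of $x$ for which $(x,y)$ is critical.

**Lemma 5.2 (The table is cheap).** For every $C\subseteq X$, one library of size at most $12dqn$ contains all nonzero vectors of the forms
$$M(y,\cdot)\,\mathbf 1_C\qquad\text{and}\qquad(n-M(y,\cdot))\,\mathbf 1_C\qquad(y\in X).$$

*Proof.* Consider a layered graph with $2d+1$ steps, each layer being $X\times\{\text{clean},\text{dirty}\}$. A dirty path stays dirty, and a clean path becomes dirty when it fails a test.

- For $i\le d$, step $i$ replaces coordinate $i$ by an arbitrary value and tests whether old $\to$ new.
- Step $d+1$ keeps the point and tests whether it lies in $G$.
- For $i\le d$, step $d+1+i$ replaces coordinate $i$ by an arbitrary value and tests whether old $\Rightarrow$ new.

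There are $n$ paths from $(x,\text{clean})$ to the point $y$ in the last layer, one for each middle point. Exactly $M(y,x)$ of them end clean.

Attach to each vertex the vector that counts the paths reaching it from each $(x,\text{clean})$ with $x\in C$. In the first layer these vectors are axioms or zero. Every later vector is a sum of at most $2q$ vectors from the preceding layer. The total cost is at most $(2d+1)\cdot2n\cdot2q\le12dqn$. □

**Lemma 5.3 (A set serves few rows).** Let $K=\tau(4\kappa)^d$, which is small. For every $A\subseteq X$, at most $|A|$ points $y$ satisfy both
$$M(y,x)>0\ \text{ for all }x\in A\qquad\text{and}\qquad|A\cap E_y|\ge2K.$$

*Proof.* Let $Y$ be the set of these points. Then $A\times Y$ contains at least $2K|Y|$ critical pairs. It suffices to show that it contains at most $K(|A|+|Y|)$.

Let $A_i$ and $Y_i$ be the projections to coordinate $i$. Since $M$ is positive on all pairs from $A$ and $Y$, the rectangle $A_i\times Y_i$ has no dead pair. By Lemma 5.1(i), every nonempty induced subgraph of its bipartite graph of live pairs has a vertex of degree at most $2\kappa$. Remove such vertices one at a time. Let each own the edges removed with it, and number those edges from $1$ to at most $2\kappa$.

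The *type* of an edge consists of its owner's side and its number. There are at most $4\kappa$ types. The edges of one type form the graph of a partial function, either from $A_i$ to $Y_i$ or from $Y_i$ to $A_i$.

Fix one type in each coordinate, with partial functions $f_i$. Let $I$ be the set of coordinates in which $f_i$ goes from $A_i$ to $Y_i$. Where the functions are defined, give $x\in A$ and $y\in Y$ the keys
$$\operatorname{key}(x)_i=\begin{cases}f_i(x_i)&i\in I,\\ x_i&i\notin I,\end{cases}\qquad\operatorname{key}(y)_i=\begin{cases}y_i&i\in I,\\ f_i(y_i)&i\notin I.\end{cases}$$
A pair has the chosen types exactly when its two keys are defined and equal. These pairs therefore form rectangles $A'\times Y'$, one per key, with disjoint sides.

Within one rectangle, all points of $A'$ agree outside $I$, and all points of $Y'$ agree on $I$. The midpoint thus determines the pair. Every midpoint lies in $G$, because all coordinate pairs are live and $M$ is positive. By Lemma 5.1(iii), one side has fewer than $\tau$ points, so $|A'||Y'|\le\tau(|A'|+|Y'|)$. Sum over the keys and over the at most $(4\kappa)^d$ choices of types. □

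### 5.2 Masks

A *mask* is a tuple $\rho=(\rho_1,\dots,\rho_d)$ of subsets of $\mathbb Z_q$, drawn uniformly at random. It *hits* $x$ at $i$ if $x_i\in\rho_i$. Let $u_\rho(x)$ be the number of hits. Let $X_0(\rho)$ and $X_1(\rho)$ be the sets of points with no hit and with exactly one hit. Put
$$\delta=\tfrac13\Big(\frac{|S|}{9q}\Big)^d,\qquad r=2^d\lceil3\ln n\rceil,\qquad R=d!\,r^d.$$
The quantities $1/\delta$, $r$ and $R$ are small.

**Lemma 5.4 (No hit and one hit).**

(a) For every $y$, we have $|E_y\cap X_0(\rho)|\ge\delta n$ with probability at least $1-1/n$.

(b) For every $A\subseteq X$ there is a function $\varphi_A(\rho)\ge0$ with $\mathbb E\,\varphi_A\le n^{-2}$ such that, for every mask,
$$|A\cap X_0(\rho)|\le R+r\big(|A\cap X_1(\rho)|+\varphi_A(\rho)\big).$$

*Proof.* (a) Let $L_i$ be the set of $a\notin\rho_i$ for which $(a,y_i)$ is live. By Lemma 5.1(ii) and Hoeffding's inequality, all $|L_i|$ are at least $|S|/9$, except with probability at most $de^{-|S|/54}\le1/n$. The midpoints of $y$ with the points of $\prod_iL_i$ then form a box to which Lemma 5.1(iv) applies. Each midpoint in $G$ gives a distinct point of $E_y\cap X_0(\rho)$.

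(b) Identify $x$ with the $d$-element set $\{(i,x_i):i\le d\}$. The sunflower lemma (Erdős & Rado, 1960) says that any family of more than $d!\,r^d$ such sets contains $r$ sets that consist of a common core and pairwise disjoint nonempty petals. Applying it repeatedly, partition $A$ into sunflowers of $r$ members and at most $R$ remaining points.

Say that a sunflower *fails* if none of its petals is hit exactly once, and let $\varphi_A$ count the failures. Each petal is hit exactly once with probability at least $2^{-d}$, independently of the other petals. A sunflower therefore fails with probability at most $n^{-3}$, and $\mathbb E\,\varphi_A\le n^{-2}$.

If a sunflower has a member in $X_0(\rho)$, its core is not hit. It then either fails or has a member in $X_1(\rho)$. Each sunflower contributes at most $r$ points to $X_0(\rho)$, which gives the inequality. □

### 5.3 The record

Let $k=\lfloor\delta n/4\rfloor$. For each $t\le k$, draw independently and uniformly a point $y^t\in X$, a mask $\rho^t$, an axiom $x^t\in X$, and a coordinate $i^t\in\{1,\dots,d\}$.

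The *route* $\theta(x)$ of an axiom is $i^t$ for the first $t$ with $x^t=x$. It is $1$ if there is no such $t$. The axioms *exposed* before round $t$ form the set $Z_t=\{x^1,\dots,x^{t-1}\}$. Define
$$w_t(x)=M(y^t,x)+\big(n-M(y^t,x)\big)\,u_{\rho^t}(x)-n\cdot\mathbf 1\{x\in Z_t\text{ and }\rho^t\text{ hits }x\text{ at }\theta(x)\}.\tag{2}$$
Call $x$ a *hole* of a mask at time $t$ if $x\in Z_t$ and the mask hits $x$ at $\theta(x)$ and nowhere else. Formula (2) shows three things.

- **(R1)** The statement $w_t$ does not depend on the routes of axioms outside $Z_t$.
- **(R2)** On $X_0(\rho^t)$, it equals $M(y^t,\cdot)$.
- **(R3)** It vanishes at every hole of $\rho^t$ at time $t$.

The subtraction in (2) can be avoided by anyone who knows the routes and the order of exposure.

**Lemma 5.5 (The library in hindsight).** For every outcome of the draws, $w_1,\dots,w_k$ is an $s_d$-record, where $s_d=25d^2q^2n$.

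*Proof.* Fix $t$ and $x$. Write $M$ and $u$ for their values in (2), and let $e$ indicate that $\rho^t$ hits $x$ at $\theta(x)$. Expanding shows that
$$w_t(x)=M(1-e)+(n-M)(u-e)+n\,e\,\mathbf 1\{x\notin Z_t\}.\tag{3}$$
All three terms are nonnegative. The vector $w_t$ is nonzero, because it is positive on $E_{y^t}\setminus Z_t$ and $|E_{y^t}|\ge\delta n>k$. Its length is at most $dn^2\le s_d^2$.

Put
$$C_{i,a}=\{x:x_i=a,\ \theta(x)=i\},\qquad D_{i,a}=\{x:x_i=a,\ \theta(x)\ne i\}.$$
Then (3) reads
$$w_t=\sum_{i=1}^d\Bigg[\sum_{a\notin\rho^t_i}M(y^t,\cdot)\mathbf 1_{C_{i,a}}+\sum_{a\in\rho^t_i}\Big((n-M(y^t,\cdot))\mathbf 1_{D_{i,a}}+n\mathbf 1_{C_{i,a}\setminus Z_t}\Big)\Bigg].$$

Apply Lemma 5.2 to the $2dq$ sets $C_{i,a}$ and $D_{i,a}$. This supplies all summands of the first two kinds at cost at most $24d^2q^2n$.

Next form $n$ times each axiom by repeated doubling and adding, at total cost at most $2n\log_2n$. The sets $C_{i,a}$ partition $X$. Within each, add these multiples one at a time, beginning with the axioms that are never exposed and continuing in reverse order of first exposure. This costs at most $n$ steps and supplies all summands of the third kind.

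Each $w_t$ now takes at most $2dq$ further steps. For large $d$, the total is at most $s_d$. □

### 5.4 Proof of Theorem 4.1

Given $s$, take the largest $d$ with $s_d\le s$, and use the record above. Since $s<s_{d+1}$, both $s/n$ and $s/k$ are small. We may assume $N\le n^2$, because otherwise $k\le\sqrt N$.

First fix a deterministic generator that asks no questions and makes at most $N$ outputs. The *past* of round $t$ consists of all draws with index below $t$. It determines $Z_t$ and the routes on $Z_t$. By (R1), it also determines $O_{t-1}$.

Call an output $z$ *intact* for a mask at time $t$ if $\operatorname{supp}z$ contains no hole of that mask. Let $\mu_t(z)$ be the fraction of masks for which it is intact. Then $\mu_t(z)$ lies in $[0,1]$ and never increases with $t$. Define the *load* of an axiom $x\notin Z_t$ by
$$\ell_t(x)=\sum_{z\in O_{t-1}:\ x\in\operatorname{supp}z}\ \Pr_\rho\big[z\text{ is intact for }\rho\text{ at time }t,\ \ u_\rho(x)=1\big].$$
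Call round $t$ *committed* if more than $\delta n/4$ unexposed axioms have load above $\sqrt N$. Whether this happens is determined by the past.

**Step 1: commitment damages the library.** Say that round $t$ is a *collapse* if
$$\sum_{z\in O_{t-1}}\big(\mu_t(z)-\mu_{t+1}(z)\big)>\sqrt N/d.\tag{4}$$
Each output loses at most $1$ over all rounds, so there are at most $d\sqrt N$ collapses.

Suppose $(x^t,i^t)=(x,i)$ with $x\notin Z_t$. Then $x$ becomes a hole of exactly those masks that hit it at $i$ alone. Summing the left side of (4) over the $d$ possible values of $i$ therefore gives $\ell_t(x)$. If $\ell_t(x)>\sqrt N$, some value of $i$ causes a collapse. Hence, given the past, a committed round is a collapse with probability at least $\delta/(4d)$.

**Step 2: without commitment, old outputs rarely help.** Condition on a past for which round $t$ is not committed. Let $U$ be the set of unexposed axioms with load at most $\sqrt N$. Then
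$$|X\setminus U|\le k+\delta n/4\le\delta n/2.\tag{5}$$
Write $y=y^t$ and $\rho=\rho^t$, and put
$$J=E_y\cap X_0(\rho)\cap U,\qquad h=2\max\{K,R\}.$$
Call an output $z$ *useful* for round $t$ if
$$\operatorname{supp}z\subseteq\operatorname{supp}w_t\qquad\text{and}\qquad|\operatorname{supp}z\cap J|\ge h.$$
Let $V$ be the number of useful outputs in $O_{t-1}$.

Fix $z\in O_{t-1}$. Put $A=\operatorname{supp}z\cap U$, $A^0=A\cap X_0(\rho)$ and $A^1=A\cap X_1(\rho)$. If $z$ is useful, then:

- it is intact for $\rho$, by (R3);
- $M(y,\cdot)$ is positive on $A^0$, by (R2);
- $|A^0\cap E_y|\ge h$.

Given $\rho$, the set $A^0$ is fixed and $y$ is uniform. Lemma 5.3 gives
$$\Pr_y[z\text{ useful}]\le\mathbf 1\{z\text{ intact}\}\,\mathbf 1\{|A^0|\ge h\}\,\frac{|A^0|}{n}.$$
When $|A^0|\ge h\ge2R$, Lemma 5.4(b) gives $|A^0|\le2r(|A^1|+\varphi_A)$. Averaging over $\rho$ and summing over $z$, we obtain
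$$\mathbb E\,V\le\frac{2r}{n}\Big(\sum_{x\in U}\ell_t(x)+\frac{N}{n^2}\Big)\le4r\sqrt N.$$

Put $m=\delta n/(8h)$. Call an uncommitted round *lucky* if $V\ge m$ or $|E_y\cap X_0(\rho)|<\delta n$. By Markov's inequality and Lemma 5.4(a), its conditional probability of being lucky is at most $4r\sqrt N/m+1/n$. Over all $k\le\delta n/4$ rounds, these conditional probabilities sum to at most $9rh\sqrt N$.

**Step 3: the remaining harvest needs new outputs.** Suppose round $t$ is neither committed nor lucky, and $w_t$ is harvested with delay $\Delta$. By (5), $|J|\ge\delta n/2\ge h$. By (R2), $J\subseteq\operatorname{supp}w_t$. So $w_t$ is itself a useful output.

Fix two premises for every output, and consider the derivation of $w_t$ in $O_{t+\Delta}$. All supports in it lie inside $\operatorname{supp}w_t$. For $x\in J$, descend from $w_t$ through premises containing $x$. The descent ends at the axiom $x$, which contains fewer than $h$ points of $J$. Along the way it passes from a useful output to a premise containing $x$ and fewer than $h$ points of $J$.

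Each useful output has two premises, so it accounts for at most $2h$ points of $J$ in this way. The derivation therefore has at least $|J|/(2h)\ge2m$ useful outputs. Fewer than $m$ lie in $O_{t-1}$, so more than $m$ were made in rounds $t,\dots,t+\Delta$. An output belongs to at most $\Delta+1$ such windows. The number of rounds of this kind is thus at most $(\Delta+1)N/m$.

**Step 4: adding up.** Put $\lambda=B+\sqrt N$. Apply Lemma A.1 to the collapses and to the lucky rounds. Except with probability $2e^{-\lambda}$,
$$\#\text{committed}\le\frac{8d}{\delta}\big(d\sqrt N+\lambda\big),\qquad\#\text{lucky}\le18rh\sqrt N+\lambda.$$
The harvest is then at most
$$\frac{8d}{\delta}\big(d\sqrt N+\lambda\big)+18rh\sqrt N+\lambda+\frac{8h}{\delta}\cdot\frac{(\Delta+1)N}{n}.$$
The quantities $d$, $1/\delta$, $r$, $h$, $s/n$ and $s/k$ are all small, and $d^2\le(\log_2s)^{2/3}$. For a suitable absolute constant $c$, this expression is at most (1), and $k\ge s/Q$.

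Finally, consider a general generator and fix its random coins. Supplying each of the $2^B$ possible answer strings in advance gives $2^B$ deterministic generators without questions. Stop any of them that is about to make an invalid step or exceed $N$ outputs. The actual run agrees with one of them. By a union bound, (1) fails with probability at most $2^B\cdot2e^{-\lambda}\le2e^{-\sqrt N}$. Averaging over the coins completes the proof. □

## 6 Related work

**Generation and trivia.** Kleinberg & Mullainathan (2024) introduced generation in the limit, and Kleinberg & Wei (2026) studied coverage from partial records. *Flood and Harvest* added the distinction between validity and value. In those models any string can be output in one step, and the target comes from a countable list. Here outputs need derivations, any library may be the valuable one, and the task is to derive the record. The bounds therefore concern different tasks.

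**Compression and libraries.** The monoid view is due to Aksenov et al. (2026), whose theorems concern what a given set of macros can express over a fixed number of axioms. We ask whether a good set can be found in time. Logarithmic approximation of the smallest grammar is due to Rytter (2003) and Charikar et al. (2005). Ellis et al. (2021) and Wernhard (2026) build libraries by compressing earlier solutions. Balcan et al. (2015) prove positive results for learning shared representations from a stream under structural assumptions. Theorem 4.1 shows that, for libraries of sums, some assumption beyond the existence of a short library is necessary.

**Computation without subtraction.** Fredman (1981) proved dynamic semigroup lower bounds from the fact that a deletion invalidates the stored sums containing the deleted item. Step 1 descends from that idea. The additional requirement here is that a nearly linear solution must exist in hindsight and suffer no such damage. Dobkin & Suri (1991) showed that advance knowledge of deletions can help.

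The count in Step 3 is the classical argument of Nechiporuk, Mehlhorn and Pippenger, surveyed by Jukna & Sergeev (2013). With cancellation, independent instances can be cheaper in a batch, as in fast matrix multiplication. That source of savings is unavailable for sums (Find et al., 2013). Kulikov et al. (2019) give an offline problem in which commutativity helps, in contrast to its effect here.

**Combinatorial ingredients.** Unique midpoints from progression-free sets go back to Ruzsa & Szemerédi (1978). The closest ancestor of our table is the graph of Kosowski et al. (2019), which changes one coordinate per layer and deletes middle vertices. Related static questions about auxiliary vertices are studied by Wang (2026) and Bernstein et al. (2026). Lemma 5.2 is Yates's algorithm with one extra bit of state. Lemma 5.4(b) is an elementary analogue of Razborov's (1992) comparison of disjoint and uniquely intersecting pairs. Passing from exponentially small success probability to an advice bound is standard; see Mikkelsen (2016) for general methods.

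## 7 Conclusion

A body of mathematics can have a short development that nobody could have followed as its theorems arrived. For words the loss is at most logarithmic. For sums it is essentially as large as possible. A perfect verifier and unlimited computation still leave $s^{2-o(1)}$ trivia around a library of size $s$, and waiting reduces this only in proportion to the wait.

The missing information is which derivations the hidden library uses. The generator can find shortest proofs of everything it has seen, but the record does not tell it which proofs will extend.

Three questions remain open. We do not know whether the term $\sqrt N$ in (1) is needed, which matters for polynomially small harvests. We do not know whether a polynomial loss occurs when statements are drawn independently from a fixed distribution. Finally, formula (2) shows that subtraction makes our particular record easy, so a lower bound for a full proof assistant would need another construction.

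## References

V. Aksenov, E. Bodnia, M. H. Freedman, and M. Mulligan. Compression is all you need: Modeling mathematics. arXiv:2603.20396, 2026.

Anonymous. Flood and Harvest: The provable necessity of trivia for generating valuable mathematics. Manuscript under review, 2026.

M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

A. Bernstein, H. Fleischmann, B. Haeupler, G. Hoppenworth, and T. Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043, 2026.

M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, and A. Shelat. The smallest grammar problem. *IEEE Trans. Inform. Theory*, 51, 2005.

D. Dobkin and S. Suri. Maintenance of geometric extrema. *J. ACM*, 38, 1991.

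K. Ellis et al. DreamCoder: Bootstrapping inductive program synthesis with wake-sleep library learning. *PLDI*, 2021.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.

M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, and J. H. Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513, 2013.

M. L. Fredman. Lower bounds on the complexity of some optimal data structures. *SIAM J. Comput.*, 10, 1981.

S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 9(1), 2013.

J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. *STOC*, 2026.

A. Kosowski, P. Uznański, and L. Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. arXiv:1902.07055, 2019.

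A. S. Kulikov, I. Mikhailin, A. Mokhov, and V. Podolskii. Complexity of linear operators. arXiv:1812.11772, 2019.

X. Li, A. Han, D. Shi, Z. Gao, J. Jiang, and J. Gao. Flood and Harvest: The provable necessity of trivia for generating valuable mathematics via the lens of language generation in the limit. arXiv:2606.14688, 2026.

J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.

H. Poincaré. *Science and Method*. Thomas Nelson and Sons, 1914.

A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106, 1992.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

W. Rytter. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theoret. Comput. Sci.*, 302, 2003.

S. Wang. The value of Steiner hubs in two-hop distance labeling. arXiv:2611.01106, 2026.

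C. Wernhard. Generating theorems by generating proof structures. arXiv:2602.15511, 2026.

## A Probabilistic estimates

We use Hoeffding's inequality in one form: fewer than a third of $j$ fair coins come up heads with probability at most $e^{-j/18}$.

*Proof of Lemma 5.1.* Make each special pair live, and put each point in $G$, by independent fair coins.

(i) At most $(2q)^j$ rectangles have $|A|+|A'|=j$. A rectangle with more than $\kappa j$ special pairs has none dead with probability at most $2^{-\kappa j}$. Since $2q\le2^{d^2+2}$, the failure probability is at most $\sum_{j\ge1}8^{-j}=1/7$.

(ii) Each $b$ belongs to $|S|$ special pairs $(a,b)$. The failure probability is at most $qe^{-|S|/18}$.

(iii) The failure probability is at most $n^{2\tau}2^{-\tau^2}\le2^{-\tau}$.

(iv) There are at most $2^{dq}$ boxes. The failure probability is at most $2^{dq}\exp(-(|S|/9)^d/18)$.

Since $|S|=2^{d^2-O(d)}$, the last three bounds tend to zero. For large $d$, all four properties therefore hold together with positive probability. □

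**Lemma A.1 (Counts and conditional probabilities).** Let $I_1,\dots,I_k$ be indicators adapted to a filtration, and let $p_t$ be the conditional probability of $I_t=1$ given the past. For every $\lambda>0$, each of the events
$$\sum_tI_t>2\sum_tp_t+\lambda\qquad\text{and}\qquad\sum_tp_t>2\sum_tI_t+2\lambda$$
has probability at most $e^{-\lambda}$.

*Proof.* Given the past,
$$\mathbb E\,e^{I_t}=1+(e-1)p_t\le e^{2p_t},\qquad\mathbb E\,e^{-I_t}=1-(1-1/e)p_t\le e^{-p_t/2}.$$
Hence $\exp\sum_t(I_t-2p_t)$ and $\exp\sum_t(p_t/2-I_t)$ both have expectation at most one. Apply Markov's inequality. □
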